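# On Optimal Service Differentiation in Irregular Congested Network Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Internet Service Provider (ISP) with limited capacity can raise its profit by posting several congestion levels at different prices. Zou, Ma, Wang and Xu found the optimal menu when the revenue curve is concave up to its peak and the capacity cost of quality is convex. Ironing removes these conditions if capacity is bought at a fixed unit price, but under a hard limit it can miss the optimum at every shadow price. We study the hard limit for menus without lotteries, with continuous curves and with capacity proportional to class size. If either curve has the wrong curvature on at most $k$ intervals, we give an exact formula for an optimal menu with $k+2$ free parameters, whatever the shape of the other curve. For piecewise linear curves with $N$ breakpoints, it decides whether a revenue target is attainable in time $N^{O(k+1)}$, up to a polynomial in the input length. This problem is NP-hard, and the order of the exponent is optimal under the Exponential Time Hypothesis. We also give a fully polynomial approximation scheme that needs no curvature condition and allows any monotone subadditive capacity requirement.

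## I. Introduction

Subscribers of one network differ widely in what they will pay to avoid congestion. Schemes such as Paris Metro Pricing [1] exploit this by dividing the network into classes, the dearer ones being less crowded. The ISP must then decide which classes to offer, what to charge, and how to divide its capacity.

Zou, Ma, Wang and Xu [2, Theorem 1] answered this question under two regularity conditions. The virtual valuation of users must increase where it is positive, and each further unit of satisfaction must need more capacity than the last. Neither condition is innocuous. The first can fail when the market mixes light and heavy users. The second fails when an application is nearly useless until it receives some minimum bandwidth.

The standard remedy is to put a shadow price on capacity, solve the resulting unconstrained problem by ironing, and adjust the price until the capacity is exhausted. If both conditions fail, the last step can be impossible. Ironing the demand pools a block of users, and ironing the cost deletes a block of qualities. At a critical price the whole pool jumps across the deleted qualities, and consumption skips an interval. For capacities in that interval, the optimal menu may have to split the pool and sell a deleted quality.

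We solve the constrained problem directly. Throughout, menus contain no lotteries, and the revenue and cost curves are continuous. A *dip* is an interval on which one of these curves has the wrong curvature. Except in the last item, capacity is proportional to class size, as in [2].

- If either curve has at most $k$ dips, an optimal menu is given at every capacity by an explicit formula with $k+2$ free parameters (Theorem 1). The other curve is unrestricted. The case $k=0$ contains the solution in [2].
- For arbitrary curves and scarce capacity, the departures of an optimal menu from the local rules of ironing are confined to one class (Corollary 1).
- For curves made of finitely many strictly convex or strictly concave pieces, ironing solves the problem at all scarce capacities if and only if at least one curve has no dip (Theorem 2).
- For piecewise linear curves, the decision problem is NP-hard, but polynomial for fixed $k$. Under the Exponential Time Hypothesis (ETH), the exponent $O(k)$ cannot be reduced to $o(k)$ (Theorem 3).
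- For any monotone subadditive capacity requirement, including that of an M/M/1 queue, a $(1-\varepsilon)$-optimal menu can be computed in fully polynomial time from evaluations of the primitives (Theorem 4).

Section II reviews earlier work and Section III sets up the model. Section IV gives the exact solution and its structure, and Section V treats computation. Section VI concludes. Proofs are in the Appendix.

## II. Related Work

The underlying screening model is that of Mussa and Rosen [3]. Myerson's ironing [4] handles irregular distributions. Toikka [5] extended it to concave and to separable objectives, and Augias [6] recently weakened the concavity requirement. Jing and Radner [7] showed that a monopolist avoids qualities at which cost exceeds its convex envelope. Liu, Ma and Xiao [8] convexify cost for general type distributions in a two-sided market, and give an additive approximation algorithm. These results concern problems without an aggregate capacity limit. They solve the Lagrangian relaxation of our problem, and we claim no novelty for that step.

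Closest in form to Theorem 1 is the work of Tokarski [9]. For a quasi-concave objective with a piecewise monotone pointwise maximizer, and with no side constraint, he shows that a solution is obtained by truncating that maximizer at finitely many levels. We borrow this parametrization. Our objective need not be quasi-concave, our solution need not maximize any Lagrangian, and we need an additional cut that has no counterpart in his result. It is also known that under limited supply ironing leads to rationing or lotteries [10], which can beat posted prices [11]. Our concern is the best menu when lotteries are unavailable.

In networking, Chau, Wang and Chiu [12] compare differentiated and uniform pricing for general congestion functions, and [2] derives the optimum in the regular case. To our knowledge, neither an exact solution nor the complexity of the irregular constrained problem was known.

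Several of our tools are classical. Inverse allocations appear in [13], [14]. Lemma 3 is a multiplier rule of the Aumann–Perles type [15]. Lemma 4 adapts to menus the principle that at most one activity should operate under increasing returns [16]. The last step of Theorem 4 is the profit scaling of Ibarra and Kim [17].

## III. Model

### A. ISP and User Model

There is a unit mass of users. A user of value $\theta$ who pays $p$ for congestion $q\in[0,1]$ obtains $\theta v(q)-p$. The function $v$ is continuous and strictly decreasing, with $v(0)=1$ and $v(1)=0$. We describe a class by its *level* $x=v(q)$. Opting out is the level $0$ at price $0$.

**Assumption 1.** The support of the value distribution $F$ is a subinterval of $[0,1]$ other than $\{0\}$. Indifferent users choose as the ISP directs.

Atoms are allowed, and the tie rule matters only if there are atoms. Rank users by $t\in[0,1]$, highest value first, and let $P(t)$ be the value at rank $t$. Then $P$ is continuous and nonincreasing. The *revenue curve* is
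$$R(t)=tP(t),$$
and $t_0>0$ denotes its least maximizer. The curve $R$ has bounded variation, and $R(t')-R(t)\le t'-t$ for $t<t'$.

### B. Network Congestion and Capacity Allocation

**Assumption 2.** A class of mass $d$ and congestion $q$ needs capacity $d\,w(q)$. The function $w$ is continuous and strictly decreasing, with $w(1)=0$. The value $w(0)=\infty$ is allowed.

Assumption 1 holds throughout, and Assumption 2 holds until Section V-B. The *cost curve* is $c(x)=w(v^{-1}(x))$. In the smooth setting of [2],
$$R'(t)=G(P(t)),\qquad c'(v(q))=h(q),$$
where $G(\theta)=\theta-(1-F(\theta))/f(\theta)$ is the virtual valuation and $h=w'/v'$ is the virtual capacity. The regularity conditions of [2] make $R$ strictly concave on $[0,t_0]$ and $c$ strictly convex. We impose neither.

### C. Profit Maximization Problem

The ISP posts a finite or infinite menu of classes, and every user takes a best one. The ISP maximizes revenue subject to using at most $C_M>0$ units of capacity. We write $J^*$ for the optimal revenue.

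In the variable capacity scenario of [2], the ISP instead pays a nondecreasing cost for its consumption. An optimum of that problem can be replaced by any fixed capacity optimum for the same consumption. The form of solution found below therefore applies there too, without convexity of the investment cost.

## IV. Solution Framework

### A. Dual Approach

An *allocation* is a nonincreasing map $X:[0,1]\to[0,1]$ from ranks to levels. We identify allocations that agree almost everywhere. Equivalently, an allocation is given by its nonincreasing inverse
$$s(x)=|\{t:X(t)>x\}|.$$
Its *used levels* form the support of the distribution of $X(t)$, and its *thresholds* form the support of the distribution of $s(x)$. Here $t$ and $x$ are uniform on $[0,1]$. The map $X$ is constant on any open interval free of thresholds, and $s$ is constant on any open interval free of used levels.

**Lemma 1.** Every menu induces an allocation, after reordering users of equal value. Among menus inducing $X$, the prices
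$$p(x)=\int_0^x P(s(y))\,dy \tag{1}$$
give the most revenue. The revenue and the capacity used are
$$J(X)=\int_0^1R(s(x))\,dx=\int_0^1X\,dR,\qquad W(X)=\int_0^1c(X(t))\,dt=\int_0^1 s\,dc. \tag{2}$$

The problem is thus to maximize $J$ subject to $W\le C_M$. Capacity is linear in $s$ and revenue is linear in $X$, and we use both facts.

**Lemma 2.** Let $\bar C=t_0c(1)$. If $C_M\ge\bar C$, a single class of level $1$ and price $P(t_0)$ is optimal. If $C_M<\bar C$, an optimal allocation exists, and every optimal allocation has $W=C_M$ and vanishes on $(t_0,1]$.

From now on $0<C_M<\bar C$, and allocations vanish beyond $t_0$. Section V-B does not use these conventions.

### B. Reduction to Finitely Many Parameters

The first lemma shows that a shadow price suffices when choices are linked only through capacity.

Let $\Omega$ be a bounded interval, and let $Y(\omega)=[l(\omega),u(\omega)]\subset[0,1]$ for step functions $l\le u$. Let $A(\omega,y)\in\mathbb R$ and $B(\omega,y)\in[0,\infty]$ be measurable in $\omega$ and continuous in $y$. For $0\le\mu<\infty$, let $y_\mu^-(\omega)$ and $y_\mu^+(\omega)$ be the least and greatest maximizers of $A-\mu B$ on $Y(\omega)$, with $0\cdot\infty=0$. Put $y^\pm_\infty=l$. The *spliced maximizer* $y_{\mu,\tau}$ equals $y^+_\mu$ for $\omega<\tau$ and $y_\mu^-$ for $\omega\ge\tau$.

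**Lemma 3.** Suppose that $B$ is strictly increasing in $y$, that $\sup_y|A|$ is integrable, that $A(\omega,y)-A(\omega,l(\omega))\le1$ on $Y(\omega)$, and that $\int B(\omega,l(\omega))\,d\omega\le C_M$. Then some spliced maximizer maximizes $\int A$ among selections from $Y$ with $\int B\le C_M$, and it has $\int B=C_M$ if $\mu>0$. Conversely, every spliced maximizer with $\int B=C_M$ attains this maximum.

The second lemma controls the intervals of wrong curvature.

**Lemma 4.**

a) Let $U\subset(0,t_0)$ be open, with $R$ convex on each component. Some optimal allocation has at most one threshold in $U$.

b) Let $V\subset(0,1)$ be open, with $c$ concave on each component. Some optimal allocation has at most one used level in $V$.

If the convexity or concavity is strict, the conclusion holds for every optimal allocation.

The bound is one in total, however many components there are.

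### C. Optimal Solution

**Definition 1.** The curve $R$ has *at most $k$ dips* if $[0,t_0]$ is a union of consecutive closed intervals $\Gamma_0,D_1,\Gamma_1,\dots,D_k,\Gamma_k$, with $R$ concave on each $\Gamma_j$ and convex on each dip $D_j$. The intervals may be single points. The definition for $c$ on $[0,1]$ is the same, with convex and concave exchanged.

In a smooth market, a dip of $R$ is a range of values on which $G$ decreases. A dip of $c$ is a range of congestion on which $h$ increases.

**Definition 2.** For $k\ge1$, a *frame for $R$* consists of a cut point $\sigma$ in one of the dips and numbers
$$1=\xi_0\ge\xi_1\ge\dots\ge\xi_{k+1}\ge\xi_{k+2}=0.$$
Divide that dip at $\sigma$, count $\{\sigma\}$ as one more interval $\Gamma$, and renumber the intervals as $\Gamma_0,D_1,\dots,D_{k+1},\Gamma_{k+1}$. The *window* is
$$Y=\{\xi_j\}\ \text{ inside }D_j,\qquad Y=[\xi_{j+1},\xi_j]\ \text{ inside }\Gamma_j.$$
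For $k=0$ the only frame has window $[0,\xi_0]$. A *frame for $c$* is defined in the same way from the dips of $c$, with $\xi_0=t_0$.

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $0<C_M<\bar C$.

a) Suppose that $R$ has at most $k$ dips. There are a frame for $R$, a price $\mu\in[0,\infty]$ and a point $\tau$ for which the spliced maximizer
$$X(t)\in\operatorname*{arg\,max}_{x\in Y(t)}\ \big[R'(t)\,x-\mu c(x)\big] \tag{3}$$
is an optimal allocation.

b) Suppose that $c$ has at most $k$ dips. There are a frame for $c$, a price $\mu\in[0,\infty]$ and a point $\tau$ for which the spliced maximizer
$$s(x)\in\operatorname*{arg\,max}_{t\in Y(x)}\ \big[R(t)-\mu c'(x)\,t\big] \tag{4}$$
is the inverse of an optimal allocation.

c) In both cases, every frame and every pair $(\mu,\tau)$ define an allocation. For a fixed frame, all pairs solving the capacity equation $W=C_M$ give the same revenue. The maximum of this revenue, over frames for which the equation is solvable, is $J^*$. Optimal prices are given by (1).

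A frame has $k+2$ real parameters, and none when $k=0$. If both curves have finitely many dips, we may use whichever has fewer.

In the notation of [2], formula (3) says that type $\theta$ receives the congestion that maximizes $G(\theta)v(q)-\mu w(q)$ within its window. Under the assumptions of [2], the window is the whole range and the maximizer is unique. We then recover $q^*(\theta)=h^{-1}(G(\theta)/\mu)$ for the users who are served.

### D. Characteristics of the Optimal Solution

Ironing never places a threshold where $R$ is strictly convex, or a class where $c$ is strictly concave. Under a capacity limit both rules can fail, but only at one class. This needs no bound on the number of dips.

**Corollary 1.** Every optimal allocation has at most one threshold in $(0,t_0)$ near which $R$ is strictly convex, and at most one used level in $(0,1)$ near which $c$ is strictly concave. If it has both, that threshold is an end of the class with that level.

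We next ask when the search over frames can be replaced by ironing. Let $\bar R$ be the least concave majorant of $R$ on $[0,t_0]$, and let $g$ be its right derivative. The *ironing intervals* are the components of $\{R<\bar R\}$, and $g$ is constant on each. For $\mu>0$ put
$$M_\mu(r)=\operatorname*{arg\,max}_{x\in[0,1]}\,[rx-\mu c(x)],\qquad L(\mu)=\int_0^{t_0}\max_x\,[g(t)x-\mu c(x)]\,dt.$$
By (2), every allocation with finite $W$ satisfies
$$J-\mu W=\int_0^{t_0}[gX-\mu c(X)]\,dt-\int_0^1(\bar R-R)(s(x))\,dx\le L(\mu). \tag{5}$$
Equality holds exactly when $X(t)\in M_\mu(g(t))$ almost everywhere and $X$ is constant on each ironing interval. This is the known ironing criterion [5]. We call such allocations *$\mu$-optimal*. The least and greatest selections from $M_\mu(g(t))$ are $\mu$-optimal, and we denote their capacities by $W^-(\mu)$ and $W^+(\mu)$.

Ironing is *exact* at $C_M$ if some optimal allocation is $\mu$-optimal for some $\mu>0$. By (5) and Lemma 2, this holds if and only if some $\mu$-optimal allocation has $W=C_M$. Call $\mu$ *resonant* if $M_\mu(r)$ is disconnected for the slope $r$ of some ironing interval.

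**Theorem 2.** There is a $\mu\in(0,\infty)$ with $W^-(\mu)\le C_M\le W^+(\mu)$.

a) If this $\mu$ is not resonant, ironing is exact at $C_M$. No price is resonant if $R$ is concave on $[0,t_0]$ or $c$ is convex.

b) Suppose that $R$ on $[0,t_0]$ and $c$ each consist of finitely many strictly convex or strictly concave pieces, that $R$ is not concave there, and that $c$ is not convex. Then a resonant price exists. For each resonant $\mu$, the interval $(W^-(\mu),W^+(\mu))$ is nonempty, and ironing is exact at only finitely many of its points.

In the regular case, formula (1) also settles a price comparison that [2] observed numerically and left unproved.

**Corollary 2.** Under the assumptions of [2], raising capacity from $C_1$ to $C_2$, with $0<C_1<C_2<\bar C$, strictly lowers the optimal price of every positive level offered at $C_1$.

**Example.** Let $c(x)=\sqrt x$ and $R(t)=\min\{t,\frac14\}+\frac12(t-\frac12)^+$. Take $C_M=\frac14+e$ with $0<e<\frac12$. Every feasible $\mu$-optimal allocation earns at most $\frac14$, and the best upper bound from (5) is $\frac14+\frac e3$. Theorem 1(b) gives the true value
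$$J^*=\tfrac14+\tfrac12e^2.$$
It is attained by giving level $1$ to ranks below $\frac14$ and level $4e^2$ to ranks between $\frac14$ and $\frac34$. This menu splits the ironing interval $(\frac14,1)$ and sells a level above the convex envelope of $c$. Without the cut in Definition 2, formula (4) would give only single classes of level $1$, which earn at most $R(C_M)<J^*$.

**Summary of implications.** If either demand or technology is regular, one shadow price guides the whole menu. If neither is, the ISP may need a class that it would not offer at any fixed unit price of capacity. In the example, the marginal value of capacity even rises as the network grows.

## V. Computation of Optimal Service Differentiation

### A. Exact Computation

A *piecewise linear market* is given by piecewise linear curves $R$ and $c$ with $N$ rational breakpoints in total. Its value distribution has atoms. The decision problem asks whether $J^*$ reaches a rational target at a rational capacity. Let $b$ be the bit length of the input.

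**Theorem 3.** For piecewise linear markets, the following hold.

a) Given a decomposition of either curve with at most $k$ dips, the decision problem can be solved in time $N^{O(k+1)}b^{O(1)}$.

b) The decision problem is NP-hard. Under ETH, it cannot be solved in time $\phi(k)N^{o(k)}b^{O(1)}$, for any function $\phi$, on markets whose revenue curve has at most $k$ dips.

In this computational sense, the search over $\Theta(k)$ parameters in Theorem 1 is unavoidable. The Lagrangian relaxation, in contrast, needs only two convex hulls.

### B. General Congestion Technologies

We now drop Assumption 2. A class of mass $d$ and level $x>0$ needs capacity $K(d,x)$, and excluded users need none. We assume that $K$ is nondecreasing in both arguments, that $K(0,x)=0$, and that
$$K(d+d',x)\le K(d,x)+K(d',x).$$
The last condition says that merging two classes of equal quality never needs extra capacity. It holds for $d\,w(q)$, for the M/M/1 requirement $d+1/q$ with $d>0$, and for the square-root rule $d+\beta(q)\sqrt d$.

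Let $J^*$ now be the supremum of revenue over feasible finite menus. Under Assumption 2 this equals the earlier $J^*$, as one sees by rounding $X$ down in $J=\int X\,dR$.

**Theorem 4.** Let Assumption 1 hold and let $K$ be as above. Given $\varepsilon\in(0,1)$ and a lower bound $0<\ell\le J^*$, one can compute a feasible menu with revenue at least $(1-\varepsilon)J^*$. The number of arithmetic operations and evaluations of $P$ and $K$ is polynomial in $1/\varepsilon$ and $\log(1/\ell)$.

Any feasible single class with positive revenue supplies $\ell$.

**Summary of implications.** Exact optimization of a piecewise linear market is tractable when one of its two curves is nearly regular. Accepting a small relative loss makes every market of this subsection tractable, without exceeding the capacity limit.

## VI. Conclusion

We determined an optimal menu under a hard capacity limit when one of the revenue and cost curves has finitely many dips. The solution confines the classical formula to windows and allows one extra cut. It remains valid where ironing fails, and on piecewise linear markets its running time has an exponent of optimal order under ETH. We have no exact formula for all capacities when both curves have infinitely many dips, or when capacity is not proportional to class size. For those cases Theorem 4 gives an approximation scheme, provided the capacity requirement is monotone and subadditive.

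## Appendix: Technical Proofs

**Proof of Lemma 1.** Under (1), the marginal utility of rank $t$ at level $y$ is $P(t)-P(s(y))$. This is nonnegative for $y<X(t)$ and nonpositive for $y>X(t)$, so $X(t)$ is a best choice.

Conversely, take any menu. Its indirect utility $\mathcal V(\theta)$ is convex and nonnegative, and $X(t)$ is a subgradient at $P(t)$. Hence $X$ is nonincreasing after reordering ties, and $\mathcal V(P(t))\ge\int_t^1X\,d(-P)$. Rank $t$ therefore pays at most
$$P(t)X(t)-\int_t^1X\,d(-P)=\int_0^{X(t)}P(s(y))\,dy.$$
Fubini's theorem gives (2). ∎

**Proof of Lemma 2.** We always have $J\le R(t_0)$, and the stated single class attains this bound with capacity $\bar C$.

By Helly's theorem, every sequence of allocations has an almost everywhere convergent subsequence. Along it $J=\int X\,dR$ converges, and $W$ is lower semicontinuous by Fatou's lemma. For the first claim, note that $\|s_n-s\|_1=\|X_n-X\|_1$ and use $J=\int R(s)$. Thus the optimal allocations form a nonempty compact subset of $L^1$.

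Let $C_M<\bar C$, and suppose an optimal allocation has $W<C_M$. Replacing $s$ by $\min\{s,t_0\}$ does not lower $J$ or raise $W$. After this replacement let $x_1=\sup\{x:s(x)=t_0\}$, with $\sup\emptyset=0$. Since $W<\bar C$, we have $x_1<1$. Raise $s$ to $t_0$ on $(x_1,x_1+\delta)$. Revenue rises strictly because $t_0$ is the least maximizer of $R$. Capacity rises by at most $t_0[c(x_1+\delta)-c(x_1)]$, which is affordable for small $\delta$. This contradiction shows that $W=C_M$.

Finally, an optimal allocation vanishes beyond $t_0$, since otherwise truncation would give an optimal allocation with $W<C_M$. ∎

**Proof of Lemma 3.** Write $B(y)$ for $B(\omega,y(\omega))$. If $\int B(l)=C_M$, then $l$ is the only feasible selection and we take $\mu=\infty$. Assume $\int B(l)<C_M$.

For $\mu>0$, comparison with $l$ gives
$$B(y^+_\mu)\le B(l)+1/\mu. \tag{6}$$
Since $B$ is strictly increasing, $\mu<\mu'$ implies $y^+_{\mu'}\le y^-_\mu$. Limits of maximizers are maximizers. Hence $y^-_{\mu'}\uparrow y^-_\mu$ as $\mu'\downarrow\mu\ge0$, and $y^-_{\mu'}\downarrow y^+_\mu$ as $\mu'\uparrow\mu>0$.

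Let $\mu=\inf\{\mu'>0:\int B(y^-_{\mu'})\le C_M\}$, which is finite by (6). Monotone convergence gives $\int B(y^-_\mu)\le C_M$. If $\mu=0$, then $y_0^-$ is feasible and maximizes $A$ pointwise, so it is optimal.

If $\mu>0$, dominated convergence and (6) give $C_M\le\int B(y^+_\mu)<\infty$. The integral $\int B(y_{\mu,\tau})$ is continuous in $\tau$, so it equals $C_M$ for some $\tau$.

For any finite $\mu$ and any $\tau$ with this equality, and for any feasible $y$,
$$\int A(y)\le\int[A(y)-\mu B(y)]+\mu C_M\le\int A(y_{\mu,\tau}).$$
This proves optimality and the converse. ∎

**Proof of Lemma 4.** a) By compactness, choose an optimal allocation that maximizes $\int s^2$. Suppose it has two thresholds in $U$. Take smooth functions $\varphi_1,\varphi_2\ge0$ with disjoint compact supports in $U$, each positive at one of these thresholds. The integrals $\int\varphi_i(s)\,dc$ are finite, because $\varphi_i(t)$ is at most a constant times $t$. Some nontrivial linear combination $\varphi$ therefore satisfies
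$$\int\varphi(s)\,dc=0,\qquad\int\varphi(s)^2\,dx>0.$$

For small $\epsilon>0$, the maps $t\mapsto t\pm\epsilon\varphi(t)$ are increasing and preserve each component of $U$. So $s^\pm=s\pm\epsilon\varphi(s)$ are inverses of allocations, and by (2) both use capacity $C_M$. Convexity gives $J(s^+)+J(s^-)\ge2J^*$, so both are optimal. But
$$\int(s^+)^2+\int(s^-)^2=2\int s^2+2\epsilon^2\int\varphi(s)^2,$$
which contradicts the choice of $s$. Under strict convexity the revenue inequality is strict, and the contradiction arises for any optimal $s$.

b) Choose an optimal allocation that maximizes $\int X^2$, and suppose it has two used levels in $V$. As before, there is a smooth $\psi$ with compact support in $V$ such that $\int\psi(X)\,dR=0$ and $\int\psi(X)^2dt>0$. For small $\epsilon$, the allocations $X^\pm=X\pm\epsilon\psi(X)$ both have revenue $J^*$. Concavity gives
$$W(X^+)+W(X^-)\le2C_M.$$
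One of the two is thus feasible, hence optimal, and it uses exactly $C_M$ by Lemma 2. The other is then also feasible and optimal. One of them has a larger $\int X^2$, a contradiction. Under strict concavity the capacity inequality is strict, which contradicts Lemma 2 for any optimal $X$. ∎

**Proof of Theorem 1.** a) The curve $R$ is continuous and piecewise concave or convex, so it is absolutely continuous on $[0,t_0]$, with $R'\le1$. Hence $J=\int R'X\,dt$. Take $A(t,x)=R'(t)x$ and $B(t,x)=c(x)$.

We first check that every spliced maximizer is an allocation. Inside $\Gamma_j$ the window is fixed and $R'$ is nonincreasing. Both extreme maximizers are therefore nonincreasing there, and so is their splice. The windows of successive intervals are ordered, so the splice is nonincreasing on all of $[0,t_0]$, up to its values at finitely many endpoints.

Now apply Lemma 4(a), with $U$ the union of the interiors of the dips, to obtain an optimal $X^*$. Let $\sigma$ be its threshold in $U$, or any point of a dip if it has none. After the cut, $X^*$ is constant inside every dip. Let $\xi_j$ be the value of $X^*$ at the midpoint of $D_j$. This defines a frame, and monotonicity gives $X^*(t)\in Y(t)$ almost everywhere. For $k=0$ this inclusion is trivial.

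In particular $\int c(l)\le C_M$, so Lemma 3 applies. It yields a feasible spliced maximizer with revenue at least $J(X^*)$. Being an allocation, this maximizer is optimal.

b) The curve $c$ is locally absolutely continuous on $[0,1)$, so $W=\int sc'\,dx$. Since $c$ is strictly increasing and piecewise convex or concave, $c'>0$ inside each piece. Take $A(x,t)=R(t)$ and $B(x,t)=c'(x)t$. Inside $\Gamma_j$ the slope $c'$ is nondecreasing, so the extreme maximizers in (4) are nonincreasing in $x$. As in (a), every splice is the inverse of an allocation.

Lemma 4(b) gives an optimal inverse $s^*$ that is constant inside every dip after one cut. Its values at the midpoints of the dips define a frame whose windows contain $s^*$. Lemma 3 again gives an optimal splice.

c) We have seen that all splices are allocations. The converse in Lemma 3 shows that the solutions of $W=C_M$ within one frame have equal revenue. This revenue is at most $J^*$. The optimal splice found above attains $J^*$, and it solves $W=C_M$ by Lemma 2. ∎

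**Proof of Corollary 1.** The first sentence is the strict case of Lemma 4. Suppose there are such a threshold $\sigma$ and such a level $\xi$. Each is isolated in its support. So $X$ equals a constant $x_2$ just left of $\sigma$ and a constant $x_1<x_2$ just right of it. Also $X=\xi$ on a maximal interval $(t_1,t_2)$, and no other level near $\xi$ is used.

If $\sigma\notin\{t_1,t_2\}$, then $\sigma$ and $\xi$ can be moved slightly and independently. Moving $\sigma$ to $\sigma'$ changes revenue and capacity by
$$(x_2-x_1)[R(\sigma')-R(\sigma)]\quad\text{and}\quad(\sigma'-\sigma)[c(x_2)-c(x_1)].$$
Moving $\xi$ to $\xi'$ changes them by
$$(\xi'-\xi)[R(t_2)-R(t_1)]\quad\text{and}\quad(t_2-t_1)[c(\xi')-c(\xi)].$$
Here $R(t_2)\ge R(t_1)$, since otherwise lowering $\xi$ would be a feasible improvement.

As a function of the capacity spent, the first gain is strictly convex. The second is convex, because $c^{-1}$ is convex near $c(\xi)$. Transferring a little capacity between the two moves, in one of the two directions, therefore raises revenue. This contradicts optimality. ∎

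**Proof of Theorem 2.** Since $t_0$ is the least maximizer of $R$ and $R(t)\le t$, we have $0<g\le1$ on $(0,t_0)$. Apply Lemma 3 with $A=g(t)x$, $B=c(x)$ and $Y=[0,1]$. The price $\mu=0$ would use capacity $\bar C$, and $\mu=\infty$ would use none. So $0<\mu<\infty$, and some splice $X_{\mu,\tau}$ has $W=C_M$. In particular $W^-(\mu)\le C_M\le W^+(\mu)$.

a) If $\tau$ lies in no ironing interval, the splice is $\mu$-optimal. Otherwise $\tau$ lies in one with slope $r$, and $M_\mu(r)$ is an interval. By the intermediate value theorem, the two values of the splice on this ironing interval can be replaced by one point of $M_\mu(r)$ without changing $W$. The result is nonincreasing and $\mu$-optimal. If $R$ is concave there are no ironing intervals, and if $c$ is convex every $M_\mu(r)$ is an interval.

b) Since $c$ is not convex, its convex envelope is affine, with some slope $\lambda>0$, on an interval where it meets $c$ only at the endpoints. Since $R$ is not concave, it has an ironing interval, with slope $r>0$. Then $r/\lambda$ is resonant.

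Let $\mu$ be any resonant price. The extreme selections differ on an ironing interval, so $W^-(\mu)<W^+(\mu)$. By the comparison of maximizers in Lemma 3, no $\mu'$-optimal allocation with $\mu'\ne\mu$ has capacity strictly between these values. It remains to show that there are finitely many $\mu$-optimal allocations.

For any $\lambda$, the function $\lambda x-c(x)$ has at most one maximizer inside each piece of $c$, and hence finitely many in all. If it has several, the interval they span either is a whole piece or has a piece boundary in its interior. These intervals have disjoint interiors for different $\lambda$. So only finitely many $\lambda$ have several maximizers.

Likewise, where $\bar R$ is affine with slope $r$, it meets $R$ only at maximizers of $R(t)-rt$, of which there are finitely many. A $\mu$-optimal allocation is therefore determined almost everywhere outside finitely many ironing intervals. On each of those it is one of finitely many constants. ∎

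**Proof of Corollary 2.** By Theorem 2(a) and strict convexity of $c$, the optimum at $C_i$ is the unique $\mu_i$-optimal allocation for some $\mu_i>0$. Capacity is nonincreasing in the price, so $\mu_1>\mu_2$. Let $x>0$ be below the top level offered at $C_1$. Then $c'(x)>0$ and $R'(s_i(x))=\mu_ic'(x)$ for $i=1,2$. Strict concavity of $R$ gives $s_2(x)>s_1(x)$. Since $P$ is strictly decreasing, the claim follows from (1). ∎

**Verification of the Example.** Here $t_0=1$, and $g$ equals $1$ on $(0,\frac14)$ and $\frac13$ on $(\frac14,1)$. A $\mu$-optimal allocation uses only levels $0$ and $1$, so its capacity is $1$ or at most $\frac14$. Minimizing $L(\mu)+\mu C_M$ gives $\frac14+\frac e3$ at $\mu=\frac13$.

The curve $c$ has the single dip $[0,1]$. By Theorem 1(b), we may take $s=t_2$ on $(0,y^2)$ and $s=t_1\le t_2$ on $(y^2,1)$, for some $y\in[0,1]$. Then
$$J=(1-y^2)R(t_1)+y^2R(t_2),\qquad W=(1-y)t_1+yt_2.$$
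If $t_2\le\frac12$, then $J\le\frac14$. If $t_1\ge\frac12$, then $J\le W/2\le\frac18+\frac e2\le\frac14+\frac{e^2}2$.

Otherwise we may assume $t_1=\frac14-\delta$ with $\delta\ge0$, because $R$ is constant on $[\frac14,\frac12]$. Feasibility gives $yt_2\le e+\frac y4+(1-y)\delta$. Hence
$$J\le\tfrac14+\tfrac{ye}2-\tfrac{y^2}8-\delta(1-y)\big(1+\tfrac y2\big)\le\tfrac14+\tfrac{e^2}2.$$
Equality holds for $y=2e$, $t_1=\frac14$ and $t_2=\frac34$. ∎

**Proof of Theorem 3.** a) We use the following result [18, Chapter 13]. Given $m$ integer polynomials of degree at most $2$ in $n$ variables, all sign vectors that they realize on $\mathbb R^n$ can be listed in time $(2m)^{O(n)}$ times a polynomial in the bit size of the coefficients.

Suppose $R$ has the $k$ dips. The other case is identical, with (4) in place of (3). We may assume $k\le N$. By Theorem 1, the target is reached if and only if some $z=(\sigma,\xi_1,\dots,\xi_{k+1},\mu,\tau)$ defines a splice that is feasible and reaches it.

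Enumerate the dip that is cut, whether $\mu=\infty$, and the linear piece containing each of $\sigma,\tau,\xi_1,\dots,\xi_{k+1}$. There are $N^{O(k+1)}$ cases. In each, $R(\sigma)$, $R(\tau)$ and all $c(\xi_j)$ are affine in $z$.

Where $R$ has slope $r$ inside $\Gamma_j$, the extreme maximizers in (3) are among $\xi_j$, $\xi_{j+1}$ and the breakpoints of $c$ between them. They are determined by the signs of the differences of $rx-\mu c(x)$ over these candidates. Together with $\mu$, $\sigma-\tau$ and the $\xi_j-\xi_{j+1}$, these differences form $N^{O(1)}$ polynomials of degree at most $2$ in $z$.

List their sign vectors, and keep those with $\mu\ge0$ and ordered $\xi_j$. For each, $J$ and $W$ are fixed polynomials of degree at most $2$ in $z$. A second application of the cited algorithm tests the capacity and revenue inequalities together with these signs. The total time is $N^{O(k+1)}b^{O(1)}$.

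b) Take a Subset Sum instance with $n$ positive integers and a target $T$ strictly between $0$ and their total. Divide the integers into $k\le n$ nonempty groups of size at most $\lceil n/k\rceil$. Let $A_j$ be the set of subset sums of group $j$, including $0$. Put $m_j=\max A_j$ and $Z=\sum_{j=1}^k(j+1)m_j$.

*Revenue curve.* For $j=0,\dots,k$, let $I_j=[\frac j{k+1},\frac{j+1}{k+1}]$ and $r_j=\frac1{j+1}$. Let $\bar R(0)=0$, and let $\bar R$ have slope $r_j$ on $I_j$. Put $R=\bar R$ on $I_0$. On $I_j=[\alpha,\beta]$ with $j\ge1$, put
$$R(t)=\max\{\bar R(\alpha),\ t\bar R(\beta)/\beta\}.$$
Since $\bar R(\alpha)<\bar R(\beta)$ and $\bar R(\alpha)/\alpha>\bar R(\beta)/\beta$, this function agrees with $\bar R$ at the endpoints and is strictly smaller inside. The ratio $R(t)/t$ is continuous, nonincreasing and at most $1$. So $R$ is a revenue curve with $t_0=1$, majorant $\bar R$ and dips $I_1,\dots,I_k$.

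*Cost curve.* Divide $[0,1]$, from left to right, into intervals $E_k,\dots,E_1$, where $E_j$ has length $(j+1)m_j/Z$ and left endpoint $e_j$. Let $\underline c(0)=0$, and let $\underline c$ have slope $r_j$ on $E_j$. This function is convex. Put $c=\underline c$ at the points
$$e_j+(j+1)a/Z,\qquad a\in A_j. \tag{7}$$
Between consecutive such points of $E_j$, give $c$ slope $3r_j/2$ on the first half and $r_j/2$ on the second. Then $c$ is strictly increasing and exceeds $\underline c$ except at the points (7).

*Equivalence.* At $\mu=1$ we have $M_1(r_0)=\{1\}$, while $M_1(r_j)$ is the set (7) for $j\ge1$. So the $1$-optimal allocations are exactly those that equal $1$ on $I_0$ and $e_j+(j+1)a_j/Z$ on $I_j$, for arbitrary choices $a_j\in A_j$. Their capacities are
$$W_0+\frac{\sum_ja_j}{(k+1)Z},\qquad W_0=\frac{c(1)+\sum_jc(e_j)}{k+1}.$$
Set $C_M=W_0+T/((k+1)Z)$, and take the revenue target $L(1)+C_M$. Both are rational and easily computed. By (5), a feasible allocation reaches the target if and only if it is $1$-optimal and has $W=C_M$. Such an allocation exists if and only if some subset of the integers sums to $T$.

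The market has $N=O(k2^{\lceil n/k\rceil})$ breakpoints, each of polynomial bit length. Taking $k=n$ proves NP-hardness.

Under ETH there is a $\gamma>0$ such that Subset Sum cannot be solved in time $2^{\gamma n}$ times a polynomial in the input length; this is what the linear-size reduction from 3-SAT in [19] gives. For each fixed $k$, an algorithm as in the statement would solve Subset Sum in time $2^{(o(k)+O(1))n/k}$ times such a polynomial. A large enough constant $k$ gives a contradiction. ∎

**Proof of Theorem 4.** Put $\delta=\varepsilon/7$, $\rho=1-\delta$ and $n=\lceil\delta^{-1}\ln(1/(\delta\ell))\rceil$, so that $\rho^n\le\delta\ell$. Let $z_i=\rho^i$ for $1\le i\le n$, and let $z_{n+1}=0$. A menu on these levels is described by cumulative masses $0=s_0\le s_1\le\dots\le s_n\le1$. By the revenue formula of Lemma 1, its revenue and capacity are
$$\sum_{i=1}^n(z_i-z_{i+1})R(s_i)\qquad\text{and}\qquad\sum_{i=1}^nK(s_i-s_{i-1},z_i). \tag{8}$$

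*Levels.* Take a feasible finite menu with inverse $s$ and revenue $J\ge(1-\delta)J^*$. For $u\in[0,1)$, let $s_i=s(\rho^{i-1+u})$. A user placed at level $z_i$ previously had a level above $\rho^{i-1+u}\ge z_i$. So the new menu arises by lowering, merging and deleting whole classes, and it is feasible.

We have $z_i-z_{i+1}\ge\delta\rho\cdot\rho^{i-1+u}$. Substituting $x=\rho^{i-1+u}$ shows that the average of the new revenue over $u$ is at least
$$\frac{\delta\rho}{\ln(1/\rho)}\int_{\rho^n}^1R(s(x))\,dx\ \ge\ \rho^2(J-\delta\ell)\ \ge\ (1-4\delta)J^*.$$
Here we used $\ln(1/\rho)\le\delta/\rho$ and $0\le R\le1$. Fix a $u$ that attains this bound.

*Masses.* Let $\mathcal G$ consist of $0$ and those powers of $1-\delta/n$ that lie in $[\delta\ell/n,1]$. Rounding $y\in[0,1]$ down to $\mathcal G$ gives at least $(1-\delta/n)y-\delta\ell/n$. Put $s'_0=0$, and let $s'_i$ be $s'_{i-1}+s_i-s_{i-1}$ rounded down to $\mathcal G$. Then $0\le s'_i-s'_{i-1}\le s_i-s_{i-1}$, so feasibility is kept. Induction gives
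$$s_i\ge s_i'\ge(1-\delta/n)^is_i-i\delta\ell/n\ge(1-\delta)s_i-\delta\ell.$$
Since $P$ is nonincreasing and at most $1$, we get $R(s_i')\ge(1-\delta)R(s_i)-\delta\ell$. The revenue is now at least $(1-6\delta)J^*$.

*Search.* Try each $\lambda\in\{\ell,2\ell,4\ell,\dots\}\cap(0,1]$. One of these satisfies $\lambda\le J^*\le2\lambda$. Round each revenue term in (8) down to a multiple of $\delta\lambda/n$. For each index $i$, each $s_i\in\mathcal G$, and each rounded partial revenue up to $2\lambda$, compute the least capacity used by the first $i$ classes. This is done by minimizing over $s_{i-1}\le s_i$ in $\mathcal G$, and takes $O(n^2|\mathcal G|^2/\delta)$ operations, where $|\mathcal G|=O((n/\delta)\log(n/(\delta\ell)))$.

Keep the feasible menu with the largest rounded revenue. For the correct $\lambda$, no feasible menu is discarded by the cap $2\lambda$, and rounding loses at most $\delta\lambda\le\delta J^*$. The best menu over all trials is feasible and earns at least $(1-7\delta)J^*=(1-\varepsilon)J^*$. ∎
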